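# Coasting Gradient Descent: How Often Must the Validation Check Fail?

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable Gradient Descent tests a proposed gradient at every iteration and corrects it when the test fails. We ask how many of these tests have to fail. For a smooth convex risk with initial gradient norm at most $G$, we show that keeping all $T$ steps $\varepsilon$-accurate takes $\Theta(\min\{T,(GT/\varepsilon)^{2/3}\})$ failures in the worst case. The optimal proposal is a slow average of past corrections, each weighted by the time elapsed since the previous one. We then determine, up to logarithms, the dimension-free sample complexity for methods that see sample gradients only at their own iterates. With $G=1$, a sample of size $n$ supports about $\max\{n\varepsilon^2,\;n^{3/2}\varepsilon^4\}$ accurate steps, and no reuse of the data supports more.

## 1 INTRODUCTION

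A learner wants to minimize a population risk $F(w)=\mathbb E_{z\sim\mathcal P}[l(w,z)]$ but holds only $n$ samples from $\mathcal P$. Gradient descent must therefore run on estimates,

$$w_{t+1}=w_t-\eta\,\tilde g_t .$$

We call a run of $T$ steps *$\varepsilon$-accurate* if

$$\|\tilde g_t-\nabla F(w_t)\|\le\varepsilon\qquad\text{for all }0\le t<T. \tag{1}$$

This asks for more than small excess risk, which SGD attains with very inaccurate gradients. It asks that every step be as reliable as a step on a large fresh sample.

Zhou, Chen and Banerjee [2018] designed Stable Gradient Descent (StGD) for this purpose. One half of the data proposes a gradient. The other half checks it through a differentially private test and supplies a correction where the test fails. Their analysis charges every iteration and caps $T$ at order $n(\varepsilon/G)^2$, where $G$ is the scale of the sample gradients. Up to logarithms, splitting the data into $T$ batches gives the same cap.

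The two outcomes of a check are very different, however. A pass reveals one bit, while a failure reveals a whole vector. This suggests a question:

*If the proposals are chosen as well as possible, how many checks must fail in $T$ steps?*

For smooth convex $F$ we show that the answer is, up to constants,

$$M=\min\{\,T,\ (GT/\varepsilon)^{2/3}\,\}. \tag{2}$$

We also show that $M$ governs the sample complexity. Up to logarithms, $M(G/\varepsilon)^2$ samples are necessary and sufficient for methods that, like StGD, evaluate gradients only at their iterates.

The obvious proposal, the most recent correction, does not work. On $F(w)=w^2/2$ with $\eta=1$ and $w_0=0.9\varepsilon$, it overshoots and fails at every second step forever. Our method, *Coasting Gradient Descent* (CoGD), applies each correction in full for one step but moves the proposal only slightly toward it. The size of that move is proportional to the time spent coasting on the old proposal. With this weight, the cost of coasting cancels exactly in a potential function.

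Section 2 reviews earlier work. Section 3 presents CoGD with exact checks, and Section 4 implements it with mini-batches. Section 5 gives the matching lower bounds, and Section 6 concludes. Full proofs follow the references.

## 2 RELATED WORK

**Guessing and checking:** Paying only for wrong guesses is the principle behind private multiplicative weights (Hardt and Rothblum [2010]), Thresholdout (Dwork et al. [2015a]) and the guess-and-check method of Rogers et al. [2020]. Dwork et al. [2015b] draw fresh data after each detected failure, and Section 4 borrows that idea. Lazy gradient methods (Chen et al. [2018]; Allen-Zhu et al. [2019]) reuse old gradients to save communication or computation. We know of no earlier dimension-free bound, sublinear in $T$, on the number of corrections needed for (1).

**Accurate gradients from one dataset:** Sample splitting achieves (1) with $\tilde O(TG^2/\varepsilon^2)$ samples. Differential privacy gives $\tilde O(\sqrt{dT}\,G^2/\varepsilon^2)$ in dimension $d$ (Bassily et al. [2016]). Livni [2022] studied the dimension-free problem and named our access model *first-order access*. For $G=1$ and $T=\varepsilon^{-2}$ he proved a lower bound of $\tilde\Omega(\varepsilon^{-2.5})$, assuming also that the mechanism generalizes post hoc. At that horizon we obtain $\tilde\Omega(\varepsilon^{-4})$ without this assumption. The function classes differ: his losses are convex and may be nonsmooth, while we require the risk to be convex and smooth but allow nonconvex losses.

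**Techniques:** Our potential averages tangent planes, as in estimate sequences (Nesterov [2004]). The exponent $2/3$ also arises for ball optimization oracles (Carmon et al. [2020]), where the oracle and the goal are different. Our lower bounds use randomly rotated chain functions (Woodworth and Srebro [2016]). Identifying used samples and then silencing them is the strategy of interactive fingerprinting (Hardt and Ullman [2014]; Steinke and Ullman [2015]). Amir et al. [2021] and Livni [2022] store information about the sample in the iterate, as we do.

Our contribution is the tight count (2), the proposal rule that attains it, and the matching sample bounds at every horizon.

## 3 COASTING GRADIENT DESCENT

### 3.1 PRELIMINARIES

Norms are Euclidean. The risk $F:\mathbb R^d\to\mathbb R$ is convex with $\beta$-Lipschitz gradient. We assume $\|\nabla F(w_0)\|\le G$, $0<\eta\le1/\beta$ and $0<\varepsilon\le G$. Replacing $F$ by $F(\eta G\,\cdot)/(\eta G^2)$ and $\varepsilon$ by $\varepsilon/G$ gives the *normalized* setting, in which $\eta=G=1$ and $F$ is 1-smooth.

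In the **check model**, the algorithm proposes a vector $v$ at each iterate $w_t$. If $\|v-\nabla F(w_t)\|\le\varepsilon$, it is told only that the check passed. Otherwise the check fails and it receives the *correction* $\nabla F(w_t)$. It may also request a correction outright, which counts as a failure. It then chooses $\tilde g_t$, and it must satisfy (1).

### 3.2 COGD ALGORITHM

**Algorithm 1** Coasting Gradient Descent (CoGD)

1. **Input:** $w_0,\eta,\varepsilon,G,T$.
2. **Set:** $L=\lceil(\varepsilon^2T/G^2)^{1/3}\rceil$ and $\Lambda=32L^2$.
3. Obtain a correction $\hat g$ at $w_0$. Set $v=\tilde g_0=\hat g$ and $w_1=w_0-\eta\tilde g_0$.
4. **For** $t=1,\dots,T-1$:
   - Let $\tau$ be $t$ minus the time of the last correction.
   - **If** $\tau<L$ and $v$ passes the check at $w_t$, set $\tilde g_t=v$.
   - **Else** obtain a correction $\hat g$ at $w_t$, set $\tilde g_t=\hat g$, and update $v\leftarrow v+\frac{2\tau}{\Lambda}(\hat g-v)$.
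   - Set $w_{t+1}=w_t-\eta\tilde g_t$.

### 3.3 ANALYSIS

We work in the normalized setting and allow noisy corrections, for use in Section 4. Let $0=t_0<t_1<\cdots$ be the correction times, and put $\tau_j=t_j-t_{j-1}\le L$ and $\theta_j=\tau_j/\Lambda$. Write the $j$-th correction as $\hat g_j=g_j+\xi_j$, where $g_j=\nabla F(w_{t_j})$. Let $v_j$ be the proposal just after it.

Let $m_0$ be the tangent plane of $F$ at $w_0$. Let $m_j$ be $(1-\theta_j)m_{j-1}$ plus $\theta_j$ times the tangent plane at $w_{t_j}$. Then $m_j$ is affine and $m_j\le F$. Denote its slope by $q_j$, and set

$$u_j=v_j-q_j,\qquad y_j=w_{t_j}-\hat g_j+v_j,$$

$$\Phi_j=F(y_j)-m_j(y_j)+\tfrac{\Lambda}{2}\big(\|q_j\|^2+\|u_j\|^2\big)\ \ge 0 .$$

**Lemma 1.** *We have $\Phi_0=16L^2(\|g_0\|^2+\|\xi_0\|^2)$, and for every $j\ge1$,*

$$\Phi_j-\Phi_{j-1}\le-\tfrac1{12}\|g_j-v_{j-1}\|^2+2\|\xi_j\|^2+\tau_j\Big(2\langle u_{j-1},\xi_j\rangle-\tfrac18\|u_{j-1}\|^2\Big).$$

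With exact corrections, the squared errors of all corrected proposals therefore sum to $O(L^2)$, however long the run is. Balancing the resulting $O(L^2/\varepsilon^2)$ failures against the $T/L$ scheduled corrections gives the first theorem.

**Theorem 1.** *In the check model, CoGD is $\varepsilon$-accurate and incurs $O(M)$ failures, in every dimension.*

## 4 MINI-BATCH EXTENSION

Now suppose that $F$ is known only through i.i.d. samples. Their stochastic gradients $g(w,z)$ satisfy

$$\mathbb E_z\,g(w,z)=\nabla F(w),\qquad \|g(w,z)-\nabla F(w)\|\le G. \tag{3}$$

The main example is $g=\nabla l$. A **first-order-access mechanism** sees $g(w_t,z_1),\dots,g(w_t,z_n)$ at step $t$ and has no other access to $g$ or $F$. It may combine all its observations in any way. StGD and noisy full-batch gradient descent are examples.

**Algorithm 2** Mini-batch CoGD

1. **Set:** $b=\lceil2048(G/\varepsilon)^2\ln(4T^2/\delta)\rceil$. Run Algorithm 1 with the following rules.
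2. To obtain a correction, average $g(w_t,\cdot)$ over $b$ unused samples.
3. After each correction, replace the validation batch by $b$ further unused samples.
4. Pass $v$ if it lies within $\varepsilon/2$ of the validation batch's average gradient at $w_t$.

**Theorem 2.** *There is a universal constant $C$ such that, for $\delta\in(0,1/2)$ and*

$$n\ge C\,M\,(G/\varepsilon)^2\ln(2T/\delta),$$

*mini-batch CoGD completes an $\varepsilon$-accurate run with probability at least $1-\delta$.*

At fixed accuracy, $n$ samples thus support about $n^{3/2}$ steps. The individual losses need be neither convex nor smooth. Under strong convexity, the condition number replaces the horizon.

**Corollary 1.** *If $F$ is also $\alpha$-strongly convex and $\kappa=1/(\eta\alpha)$, an infinite $\varepsilon$-accurate run is achievable within the bounds of Theorems 1 and 2, with $T$ replaced by $O(\kappa\ln(2\kappa G/\varepsilon))$.*

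## 5 LOWER BOUNDS

In this section $\eta=1/\beta$, $w_0=0$, $T\ge24$ and $\varepsilon\le G/400$. The constant $c>0$ is universal, and $d$ is sufficiently large in terms of the other parameters.

**Theorem 3.** *For every randomized algorithm in the check model, there is an $F$ as in Section 3.1 on which, with probability at least $0.9$, the run either violates (1) or has at least $cM$ failures.*

The hard function is a constant slope interrupted by $K$ hidden walls, each met at a shallow angle of order $K^{-1/2}$. Together the walls cannot stop the descent. However, ignoring a wall causes an error of $\varepsilon$ within about $\sqrt K\,\varepsilon/G$ steps. Hence $T\approx K^{3/2}\varepsilon/G$ steps force $K$ failures.

**Theorem 4.** *Let $n<c\,M(G/\varepsilon)^2/\ln T$. For every randomized first-order-access mechanism, there are $F$ as in Section 3.1 and $g,\mathcal P$ satisfying (3) on which (1) fails with probability at least $0.9$. If the mechanism is deterministic or uses a bounded number of random bits, one can take $g=\nabla l$ for a differentiable $G$-Lipschitz loss $l$ with $\mathbb E\,l=F$.*

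Here each wall can be located accurately enough only by combining about $(G/\varepsilon)^2$ samples. A sample falls silent while its trace is present in the iterate. The mechanism may cancel traces and try again, and a counting argument shows that this gains at most a logarithmic factor.

By Theorems 2 and 4, the longest accurate run that can be guaranteed from $n\gg(G/\varepsilon)^2$ samples has length, up to logarithms,

$$\max\{\,n(\varepsilon/G)^2,\ \ n^{3/2}(\varepsilon/G)^4\,\}.$$

The linear cap of Zhou et al. is therefore of the best possible order until $n\approx(G/\varepsilon)^4$. Beyond that point it can be exceeded by a polynomial factor.

## 6 CONCLUSION

On a smooth convex risk, the validation check must fail $\Theta(\min\{T,(GT/\varepsilon)^{2/3}\})$ times in the worst case. With first-order access, each failure costs essentially one fresh batch.

The sample bounds differ by a factor of order $\ln^2T$ at constant confidence. Theorem 4 uses very large dimension and nonconvex individual losses. It does not cover methods that evaluate gradients away from their iterates. We leave open the first-order-access rate when every loss is convex and smooth.

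# SUPPLEMENTARY MATERIAL

## A PROOFS OF THE UPPER BOUNDS

We use the normalized setting throughout this section.

### A.1 PROOF OF LEMMA 1

Since $v_0=\hat g_0$, we have $y_0=w_0$, $q_0=g_0$ and $u_0=\xi_0$. This gives the value of $\Phi_0$.

Fix $j\ge1$. Write $w,g,\xi,\tau,\theta$ for $w_{t_j},g_j,\xi_j,\tau_j,\theta_j$. For $q,u,v,y$ and $D=F-m$, unprimed symbols have index $j-1$ and primed symbols have index $j$. Put $p=g-q$ and $e=p-2u+2\xi$. The updates give

$$w=y-\tau v,\qquad q'=q+\theta p,\qquad u'=u+\theta e .$$

*Coasting.* The function $D$ is convex and nonnegative, and $\nabla D(w)=p$. The new tangent plane touches $F$ at $w$. Hence

$$D'(w)=(1-\theta)D(w)\le D(w)\le D(y)-\tau\langle p,q+u\rangle. \tag{4}$$

*Correcting.* The function $D'$ is 1-smooth, with $\nabla D'(w)=(1-\theta)p$. Also $y'=w-\big((1-\theta)p-u'+\xi\big)$. The smoothness inequality gives

$$D'(y')\le D'(w)-\tfrac12(1-\theta)^2\|p\|^2+\tfrac12\|u'-\xi\|^2. \tag{5}$$

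*Averaging.* Since $\Lambda\theta=\tau$, the quadratic part of the potential changes by

$$\tau\langle p,q+u\rangle-2\tau\|u\|^2+2\tau\langle u,\xi\rangle+\tfrac{\tau\theta}{2}\big(\|p\|^2+\|e\|^2\big). \tag{6}$$

When we add (4), (5) and (6), the terms $\tau\langle p,q+u\rangle$ cancel. Now use $\theta\le\tau\theta\le1/32$ together with

$$\tfrac12\|u'-\xi\|^2\le\tfrac32\big(\|u\|^2+\|\xi\|^2+\theta^2\|e\|^2\big).$$

The total coefficient of $\|e\|^2$ is at most $\frac1{64}+\frac3{2048}\le\frac1{48}$. Moreover, $\|e\|^2\le3\|p\|^2+12\|u\|^2+12\|\xi\|^2$. Therefore

$$\begin{aligned}\Phi_j-\Phi_{j-1}&\le\Big(\tfrac1{64}+\tfrac1{16}-\tfrac12\big(\tfrac{31}{32}\big)^2\Big)\|p\|^2+\big(\tfrac74-2\tau\big)\|u\|^2+\tfrac74\|\xi\|^2+2\tau\langle u,\xi\rangle\\&\le-\tfrac14\|p\|^2-\tfrac\tau4\|u\|^2+2\|\xi\|^2+2\tau\langle u,\xi\rangle .\end{aligned}$$

Finally, $\frac1{12}\|g-v\|^2=\frac1{12}\|p-u\|^2\le\frac14\|p\|^2+\frac18\|u\|^2$ and $\tau\ge1$. ∎

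### A.2 PROOF OF THEOREM 1

Each step is either an exact gradient or a proposal that passed, so (1) holds. Summing Lemma 1 with $\xi_j=0$ gives $\sum_{j\ge1}\|g_j-v_{j-1}\|^2\le192L^2$. Every correction after the first has $\tau_j=L$ or $\|g_j-v_{j-1}\|>\varepsilon$. The number of corrections is thus at most

$$1+T/L+192L^2/\varepsilon^2 .$$

If $\varepsilon^2T\ge1$, then $(\varepsilon^2T)^{1/3}\le L\le2(\varepsilon^2T)^{1/3}$, and this bound is $O((T/\varepsilon)^{2/3})=O(M)$. Otherwise $M=T$ and the claim is trivial. ∎

### A.3 PROOF OF THEOREM 2

Run the algorithm on an unlimited stream of samples. We bound how many it uses.

By Pinelis [1994], the mean of $b$ independent centered vectors of norm at most 1 has norm exceeding $r$ with probability at most $2e^{-br^2/2}$. Each correction batch is evaluated at a point fixed before it is drawn. The validation batch drawn after correction $j$ is evaluated only at points $y_j-\tau v_j$ with $1\le\tau<L$, which are also fixed before it is drawn. There are at most $TL\le T^2$ such estimates. With probability at least $1-\delta/2$, all of them have error at most $\varepsilon/32$. In that case the run is $\varepsilon$-accurate, and every failed check has $\|g_j-v_{j-1}\|\ge\varepsilon/4$.

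Let $X_j=\tau_j(2\langle u_{j-1},\xi_j\rangle-\frac18\|u_{j-1}\|^2)$, with $X_j=0$ after the run ends. Put $\mu=b/(16L)$. Both $\tau_j$ and $u_{j-1}$ are determined before the $j$-th correction batch is drawn. Hoeffding's lemma gives

$$\mathbb E\big[e^{\mu X_j}\mid\text{past}\big]\le\exp\Big(\big(2\mu^2\tau_j^2/b-\mu\tau_j/8\big)\|u_{j-1}\|^2\Big)\le1 .$$

By Markov's inequality, $\sum_jX_j\le\ln(2/\delta)/\mu\le L$ with probability at least $1-\delta/2$.

Suppose both events hold, and let $J$ count the corrections caused by failed checks. Summing Lemma 1 yields

$$0\le32L^2+L-\frac{J\varepsilon^2}{192}+\Big(J+\frac TL\Big)\frac{\varepsilon^2}{512}.$$

Hence $J=O(L^2/\varepsilon^2+T/L)$. As in A.2, there are $O(M)$ corrections in all. Each consumes $2b$ samples. ∎

### A.4 PROOF OF COROLLARY 1

Run CoGD at accuracy $\varepsilon/4$. The first time $\|\tilde g_t\|\le3\varepsilon/4$, output zero instead, and keep doing so forever. This is accurate because $\|\nabla F(w_t)\|\le\varepsilon$.

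Before that time, $\|\nabla F(w_t)\|>\varepsilon/2$. Smoothness and strong convexity then give

$$F(w_t)-F(w_{t+1})\ge\tfrac12\|\nabla F(w_t)\|^2-\tfrac12\big(\tfrac\varepsilon4\big)^2\ge\tfrac38\|\nabla F(w_t)\|^2\ge\tfrac3{4\kappa}\big(F(w_t)-\min F\big).$$

The gap $F(w_t)-\min F$ starts at most $\kappa/2$ and exceeds $\varepsilon^2/8$ at each such step. So there are $O(\kappa\ln(2\kappa/\varepsilon))$ of these steps. ∎

## B PROOFS OF THE LOWER BOUNDS

In this section we rescale so that $\eta=\beta=1$ and $G=50$. Then $\varepsilon\le1/8$.

### B.1 RANDOM ROTATIONS

Let $U$ be a uniformly random $d\times D$ matrix with orthonormal columns. An algorithm makes $Q$ queries $w\in\mathbb R^d$. After each one, it is told $U^\top w$ and then the images $Uy$ of at most $n$ vectors $y\in\mathbb R^D$. We call these vectors *revealed*. Queries and revealed vectors may depend on everything told so far and on randomness independent of $U$.

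**Lemma 2.** *Fix $D,Q,n$ and $\rho>0$. For all large $d$, with probability at least $0.99$, every query $w$ has $U^\top w$ within $\rho\|w\|$ of the span of the previously revealed vectors.*

*Proof.* Condition on the independent randomness. Before query $s$, let $Y_s$ be the span of the revealed vectors, and let $V_s$ be the span of $UY_s$ and the earlier queries. By induction on the observations, the conditional law of $U$ is invariant under orthogonal maps of $\mathbb R^d$ that fix $V_s$ pointwise.

Let $a_s$ be the normalized component of query $s$ orthogonal to $V_s$, or zero if there is none. Invariance gives $\mathbb E\|U^\top a_s\|^2\le D/(d-Q(n+1))$. So for any fixed $\zeta\in(0,1)$ and large $d$, we have $\sum_s\|U^\top a_s\|^2\le\zeta^2$ with probability at least $0.99$.

Query $s$ can be written as $w=a+Uy$ with $a\in\operatorname{span}(a_1,\dots,a_s)$ and $y\in Y_s$. The nonzero $a_s$ are orthonormal, so $\|U^\top w-y\|=\|U^\top a\|\le\zeta\|a\|$. Also $\|w\|\ge\|(I-UU^\top)a\|\ge\sqrt{1-\zeta^2}\,\|a\|$. Choose $\zeta$ with $\zeta/\sqrt{1-\zeta^2}\le\rho$. ∎

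### B.2 THE WALL FUNCTION

For a closed convex set $\mathcal C$, let $H_{\mathcal C}$ be the Moreau envelope of the distance to $\mathcal C$. It is convex, 1-smooth and 1-Lipschitz, and

$$\nabla H_{\mathcal C}(y)=\frac{y-\Pi_{\mathcal C}y}{\max\{1,\operatorname{dist}(y,\mathcal C)\}} .$$

Set

$$K=\Big\lfloor\tfrac1{24}\min\{T,(T/\varepsilon)^{2/3}\}\Big\rfloor,\qquad a=\min\Big\{\varepsilon,\frac1{4\sqrt K}\Big\},\qquad W=\frac{8\varepsilon}a .$$

Then $K\ge1$, $K=\Omega(M)$, $W\ge8$, and $3KW=\max\{24K,96\varepsilon K^{3/2}\}\le T$. For $x=(x_0,\dots,x_K)$ and $1\le k\le K$ define

$$s_k(x)=a(x_0-kW)-x_k-\varepsilon,\qquad f(x)=-x_0+\tfrac12H_{(-\infty,0]^K}\big(s(x)\big).$$

The linear part of $s$ has squared operator norm $1+Ka^2\le2$. Thus $f$ is convex, 1-smooth and 2-Lipschitz. We say that $x$ lies in *window $k$* if $kW\le x_0<(k+1)W$. Directly from the definition,

$$x_0<kW\ \text{ and }\ |x_k|\le\varepsilon\quad\Longrightarrow\quad\partial_kf(x)=0. \tag{7}$$

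**Lemma 3.** *Let $x^0=0$ and $x^{t+1}=x^t-\nabla f(x^t)+e^t$ with $\|e^t\|\le\varepsilon$ for $t<T$. Then, for $1\le k\le K$:*

1. *Each step increases $x_0$ by an amount in $[3/4,9/8]$, and the iterates visit every window $0,\dots,K+1$.*
2. *$|\partial_kf(x^t)|\le5\varepsilon/2$ for all $t\le T$.*
3. *$x^t_k\ge2\varepsilon$ whenever $x^t$ lies in window $k+1$.*

*Proof.* Let $s^+$ denote the positive part of $s(x^t)$. We show by induction that $\|s^+\|\le1$ and $s_k^+\le5\varepsilon$. At $t=0$ we have $s^+=0$.

Given these bounds, $\partial_kf=-s_k^+/2$, and $x_0$ increases by $1-\frac a2\sum_ks_k^++e_0^t$. This lies in $[3/4,9/8]$ because $a\sqrt K\le1/4$. The next value of $s_k^+$ is therefore at most

$$\tfrac12s_k^++\tfrac98a+|e_k^t|\le5\varepsilon .$$

By the same expression, the next value of $\|s^+\|$ is at most $\frac12+\frac9{32}+\frac18<1$. This completes the induction and proves claim 2.

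Claim 1 follows from $x_0^T\ge3T/4\ge(K+1)W$ and $W>9/8$. In window $k+1$ we have $x_k\ge aW-\varepsilon-s_k\ge2\varepsilon$, which is claim 3. ∎

### B.3 PROOF OF THEOREM 3

Take $F(w)=f(U^\top w)$ and $x^t=U^\top w_t$. Treat both the iterates and the proposals $v$ as queries in Lemma 2. The outcome of a check is determined by $\|v\|$, $U^\top v$ and $x^t$. A failure reveals $\nabla f(x^t)$.

An accurate run satisfies the hypothesis of Lemma 3 and has $\|w_t\|\le4T$. Take $\rho=\varepsilon/(4T)$ and suppose that the event of Lemma 2 holds. Each $x^t$ of an accurate run is then within $\varepsilon$ of the span of the earlier revealed gradients.

Fix $1\le k\le K$. By (7) and induction, no gradient revealed before window $k$ has a nonzero $k$-th coordinate. If no failure occurred in window $k$, the first iterate in window $k+1$ would have $|x_k|\le\varepsilon$. This contradicts Lemma 3. So an accurate run has at least $K$ failures. Averaging over $U$ gives a fixed hard function. ∎

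### B.4 PROOF OF THEOREM 4

**The risk.** Let $N=100n^2$, and let $z=(i,\sigma)$ be uniform on $[N]\times\{\pm1\}$. Besides $x_0$, we use two kinds of coordinates.

- For $1\le k\le K$, *block $k$* consists of coordinates $x_{k,A}$ with $A\subseteq[N]$. The *label* of $x_{k,A}$ is $A$. We identify $x_{k,\emptyset}$ with $x_k$.
- The *tags* are coordinates $x_{[j,i,B]}$ with $0\le j\le3T$, $i\in[N]$ and $B\subseteq[N]$. The label of this tag is $B\cup\{i\}$.

Let $D$ be the total number of coordinates, and put $\gamma=\varepsilon/(44nT+4\sqrt D)$. Write $x^\circ=(x_{k,A})_{k,\,A\ne\emptyset}$, and let $\mathcal C$ be the cube $\{\|x^\circ\|_\infty\le\gamma\}$. Define

$$\bar f(x)=f(x_0,\dots,x_K)+H_{\mathcal C}(x^\circ).$$

The two summands use disjoint coordinates, so $\bar f$ is convex, 1-smooth and 3-Lipschitz.

**The stochastic gradients.** Let $B(x)$ be the union of the labels of all coordinates of $x$ that exceed $\gamma$ in absolute value. Put $j(x)=\lfloor2x_0\rfloor$ and $\lambda=4\varepsilon$. For $x$ in window $k$, let $h(x)$ be the restriction of $\nabla\bar f(x)$ to blocks $k-1$ and $k$, ignoring blocks that do not exist. Every label in the support of $\nabla\bar f(x)$ is contained in $B(x)$.

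Call $x$ *regular* if $|B(x)|\le n$, $\|h(x)\|\le\lambda$ and $0\le j(x)\le3T$. Write $\mathbf e$ for standard basis vectors, and let $J_i$ be the linear map sending $\mathbf e_{k,A}$ to $\mathbf e_{k,A\cup\{i\}}$. At a regular point define

$$\psi(x,i,\sigma)=\nabla\bar f(x)+\frac\sigma\lambda J_ih(x)+\sigma\,\mathbf e_{[j(x),i,B(x)]},$$

$$\bar g(x,(i,\sigma))=\frac{N\cdot\mathbf 1\{i\notin B(x)\}}{N-|B(x)|}\;\psi(x,i,\sigma).$$

At all other points let $\bar g(x,z)=\nabla\bar f(x)$.

Averaging over $\sigma$ and $i$ shows that $\bar g$ is unbiased. For $i\notin B(x)$ the map $J_i$ preserves the norm of $h(x)$, so $\|\psi\|\le5$ and $\|\bar g\|\le10$. Our instance is $F(w)=\bar f(U^\top w)$ and $g(w,z)=U\bar g(U^\top w,z)$. It satisfies (3).

With probability at least $0.98$, the $n$ sampled indices are distinct and Lemma 2 holds with $\rho=\gamma/(4T)$. Assume both. Let $I$ be the set of sampled indices, and let $\sigma_i$ be their signs. We show that an accurate run forces $n=\Omega(K/(\varepsilon^2\ln T))$.

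**Step 1: structure of an accurate run.** Write $x^t=U^\top w_t$ and $B_t=B(x^t)$. Lemma 3 applies to the coordinates $x_0,\dots,x_K$. Since $\|w_t\|\le4T$, each $x^t$ lies within $\gamma$ of the span of the earlier revealed vectors.

Within distance 1 of $\mathcal C$, an exact gradient step projects $x^\circ$ onto $\mathcal C$. By induction, $\operatorname{dist}((x^t)^\circ,\mathcal C)\le\varepsilon$. Hence

$$\|(x^t)^\circ\|\le\varepsilon+\gamma\sqrt D\le\tfrac54\varepsilon,\qquad\|h(x^t)\|^2\le2\big(\tfrac52\varepsilon\big)^2+\varepsilon^2\le\lambda^2. \tag{8}$$

A coordinate that appears in no earlier revealed vector has absolute value at most $\gamma$ in $x^t$. Induction on $t$ now gives two facts.

- **(a)** We have $B_t\subseteq I$, the point $x^t$ is regular, and the vectors revealed there involve only labels contained in $I$.
- **(b)** No vector revealed before window $k$ has a component in block $k$. This uses (7) and the fact that $\nabla H_{\mathcal C}$ vanishes in every coordinate of absolute value at most $\gamma$.

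**Step 2: each wall needs many samples.** By (a),

$$x^t=\sum_{u<t}\ \sum_{i\in I\setminus B_u}c_{u,i}\,\psi(x^u,i,\sigma_i)+r,\qquad\|r\|\le\gamma .$$

The values $j(x^u)$ are distinct by Lemma 3, so each pair $(u,i)$ in this sum has its own tag. Call $(u,i)$ a *parent* of $t$ if that tag exceeds $\gamma$ in absolute value in $x^t$. Every parent satisfies

$$i\notin B_u,\qquad B_u\cup\{i\}\subseteq B_t. \tag{9}$$

Every other pair has $|c_{u,i}|\le2\gamma$. Let $x'$ be the sum restricted to parents. Then $\|x^t-x'\|\le11\gamma nT\le\varepsilon/4$.

Suppose that $x^t$ lies in window $k+1$, where $1\le k\le K$. Let $P$ be the set of indices $i$ of the parents $(u,i)$ for which $x^u$ lies in window $k$ or $k+1$. Define

$$\nu=\sum_{A\subseteq P}\ \prod_{i\in A}(-\lambda\sigma_i)\ \mathbf e_{k,A}.$$

For such a parent, the block-$k$ part of $\psi(x^u,i,\sigma_i)$ is a combination of vectors $\mathbf e_{k,A}+(\sigma_i/\lambda)\mathbf e_{k,A\cup\{i\}}$ with $i\notin A$. Each of these is orthogonal to $\nu$, because $i\in P$. By (b), the remaining parents have no component in block $k$. Thus $\langle\nu,x'\rangle=0$.

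Lemma 3, the Cauchy–Schwarz inequality and (8) now give

$$\tfrac74\varepsilon\le x'_{k,\emptyset}\le\|\nu^\circ\|\,\|(x')^\circ\|\le\tfrac32\varepsilon\sqrt{(1+\lambda^2)^{|P|}-1}.$$

Therefore $|P|\ge(\ln2)/\lambda^2\ge m$, where $m=1/(32\varepsilon^2)$.

So every iterate in windows $2,\dots,K+1$ has at least $m$ parents with distinct indices, each from its own or the preceding window. Fix such a family of parents for each of these iterates. In particular, $n\ge m$.

**Step 3: these samples cannot be recycled.** Let $R=\lceil\log_2T\rceil$, and let $x^t$ lie in window $k$ with $R+1\le k\le K+1$. Follow the fixed parents backward for $R$ steps, obtaining $(u_1,i_1),\dots,(u_R,i_R)$.

The sequence $(i_1,\dots,i_R)$ determines the chain, and at least $m^R$ distinct sequences occur. The endpoint $u_R$ takes at most $T\le2^R$ values. So some endpoint $u$ is shared by at least $(m/2)^R$ sequences. By (9), $B_u\subseteq B_t$, and every entry of these sequences belongs to $B_t\setminus B_u$. Hence $|B_t\setminus B_u|^R\ge(m/2)^R$, that is,

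$$|B_t|\ge|B_u|+m/2 .$$

The iterate $x^u$ lies in a window between $k-R$ and $k$. Starting in window $K+1$, we can apply this argument $\lfloor K/R\rfloor$ times. Since every $B_t$ is contained in $I$,

$$n\ge\max\Big\{m,\ \frac m2\Big\lfloor\frac KR\Big\rfloor\Big\}\ge\frac{mK}{4R}.$$

For smaller $n$, the run is inaccurate with probability at least $0.98$. Averaging over $U$ proves the first statement of the theorem.

**Step 4: realization by a loss.** Suppose that the mechanism uses a bounded number of random bits, and fix the hard $U$. Over all samples and all bit strings, the mechanism visits only a finite set $\mathcal V$ of points. Choose $r_0>0$ so that the balls of radius $r_0$ around these points are disjoint. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to 1 near zero and to 0 on $[1,\infty)$, with $|\chi'|\le2$. Put

$$l(w,z)=F(w)+\sum_{\omega\in\mathcal V}\chi\big(\|w-\omega\|/r_0\big)\,\big\langle g(\omega,z)-\nabla F(\omega),\,w-\omega\big\rangle .$$

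Then $\mathbb E_z\,l=F$ and $\|\nabla l\|\le3+3\cdot13\le G$, and $\nabla l$ satisfies (3). Moreover, $\nabla l(\omega,z)=g(\omega,z)$ for every $\omega\in\mathcal V$. The mechanism therefore produces exactly the same runs on this loss, and it fails with the same probability. ∎
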